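\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}
\newcommand{\MM}{\textbf{MMWP}}
\newcommand{\SM}{\textbf{S-MMWP}}
\newcommand{\BM}{\textbf{B-MMWP}}

\title{Approximation Thresholds for Maximin Voting Power\\ in Delegative Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Angelo, Delfaraz and Gilbert (2021) introduced the problem of choosing a delegation graph with $k$ gurus that maximizes the power of the weakest voter, and stated that it is NP-hard. We study how well it can be approximated for $n$ voters of weight one and a quota $q>n/2$. For the Shapley-Shubik index, merely avoiding powerless voters gives the ratio $\binom{n-1}{q-1}$ in polynomial time. We prove that, for every $\varepsilon>0$ and $q\le n-n^{\varepsilon}$, improving this ratio by a factor $2^{n^\varepsilon}$ is NP-hard, even with one guru. For the Banzhaf measure, with one guru and the same quotas, the approximation threshold is $2^{\Theta(n-q)}$. On connected undirected networks under simple majority, the threshold is $2^{\Theta(n/k)}$ for the Shapley-Shubik index when $n/k$ lies between a large constant and a polynomial in $k$. On the same networks it is $2^{\Theta(n)}$ for the Banzhaf measure when $k/n$ is below a small constant. On general networks, a single voter of larger weight makes every finite ratio NP-hard to achieve.
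\end{abstract}

\section{Introduction}
In a weighted voting game, a proposal passes when its supporters hold a given quota of the weight. If all weights are equal, symmetry gives all voters the same power. This is no longer so in liquid democracy, where votes travel along chains of delegations to \emph{gurus}, who cast them. In the \emph{Delegative Simple Games} (DSG) of Zhang and Grossi~\cite{ZG}, a vote counts for a coalition only if the coalition contains the whole chain that carries it. Voters of equal weight can then have very different power.

D'Angelo, Delfaraz and Gilbert~\cite[Section~6]{DDG} proposed to choose the delegations, within a given social network and with a given number of gurus, so that the weakest voter is as powerful as possible. They called this the MaxiMin Weight Problem (\MM). Its objective is very sensitive to single delegations.

\begin{exmp}\label{ex}
The nine voters of Figure~\ref{fig} have weight one, the quota is $5$, and $p_1$ is the only guru. Only $u$ has a choice. Suppose she takes the shorter route and delegates to $z$. Then $p_4$ can swing only the coalition $\{p_1,p_2,p_3,z\}$, and her Shapley-Shubik index is $1/630$. If $u$ delegates to $p_4$ instead, the long chain can win without $z$, and every voter has index at least $1/30$. With a longer chain and more supporters of $z$, the ratio between the two outcomes becomes exponential.
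\end{exmp}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=6.5mm,inner sep=0pt},>=latex]
\node[v] (p1) at (0,0) {$p_1$};
\node[v] (p2) at (-1.3,0) {$p_2$};
\node[v] (p3) at (-2.6,0) {$p_3$};
\node[v] (p4) at (-3.9,0) {$p_4$};
\node[v] (z) at (1.3,0) {$z$};
\node[v] (a) at (2.8,0.8) {};
\node[v] (b) at (2.8,0) {};
\node[v] (c) at (2.8,-0.8) {};
\node[v] (u) at (-1.3,-1.2) {$u$};
\foreach \x/\y in {p2/p1,p3/p2,p4/p3,z/p1,a/z,b/z,c/z} \draw[->] (\x)--(\y);
\draw[->,dashed] (u)--(p4);
\draw[->,dashed] (u)--(z);
\end{tikzpicture}
\caption{The choice of $u$ changes the power of the weakest voter by a factor of $21$.}\label{fig}
\end{figure}

Example~\ref{ex} raises the question of whether an efficient algorithm can avoid such losses. We show that in general it cannot, unless $\mathtt{P}=\mathtt{NP}$.

\paragraph{Our contribution.}
We strengthen the NP-hardness statement of~\cite{DDG} to inapproximability bounds, and we give algorithms showing how little room is left. Table~\ref{tab} lists the results for unit weights.

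Our main result, Theorem~\ref{main}, concerns the Shapley-Shubik index on arbitrary networks. Any solution without a powerless voter is a $\binom{n-1}{q-1}$-approximation. For quotas $q\le n-n^\varepsilon$, it is NP-hard to gain even a factor $2^{n^\varepsilon}$ over this ratio. Under simple majority the ratio $2^{n-1}$ is achievable, while the Exponential Time Hypothesis (ETH) excludes $2^{n-\omega(\log^2 n)}$. The lower bounds hold with one guru, on acyclic networks where every voter has at most two possible delegates. If one voter may have a larger weight, every finite ratio is NP-hard (Theorem~\ref{heavy}).

On connected undirected networks the two measures behave differently. Under simple majority, if a sufficiently small constant fraction of the voters are gurus, the Shapley-Shubik version has a constant-factor approximation, whereas the Banzhaf version is NP-hard to approximate within $2^{cn}$ for some $c>0$.

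\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lllll}
\hline
Network & Measure & Achievable & NP-hard & Range of the lower bound\\ \hline
arbitrary & Shapley-Shubik & $\binom{n-1}{q-1}$ & $\binom{n-1}{q-1}2^{-n^\varepsilon}$ & $k=1$, $q\le n-n^\varepsilon$\\
arbitrary & Banzhaf & $2^{10(n-q)}$ if $k=1$ & $2^{n-q-n^\varepsilon}$ & $k=1$, $q\le n-n^\varepsilon$\\
undirected & Shapley-Shubik & $2^{8\lceil n/k\rceil}$ & $2^{cn/k}$ & $r_0\le n/k\le k^{O(1)}$\\
undirected & Banzhaf & $2^{n-1}$ & $2^{cn}$ & $k\le\delta n$\\ \hline
\end{tabular}
\caption{Approximation ratios for unit weights. Here $\varepsilon>0$ is arbitrary and $c,\delta,r_0$ are positive absolute constants. In the last two rows the network is connected and the lower bounds use simple majority.}\label{tab}
\end{table}

\section{Related Work}
DSGs and the delegative Banzhaf measure are due to Zhang and Grossi~\cite{ZG}. A DSG can also be viewed as a weighted voting game restricted by a conjunctive permission structure~\cite{GOB}. D'Angelo, Delfaraz and Gilbert~\cite{DDG} gave pseudo-polynomial algorithms for both power measures, studied bribery, and defined \MM. Their paper is the closest to ours, and we know of no earlier approximation or inapproximability result for \MM.

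They state that \MM{} is NP-hard, using a reduction from three-dimensional matching for the Banzhaf measure. We do not rely on that argument, which has a gap: its network records only the pairs $(x,y)$ and $(y,z)$ of each triple. The triples $(x_1,y_1,z_1)$, $(x_1,y_2,z_2)$, $(x_2,y_2,z_1)$ intersect pairwise, yet their network splits into the chains $x_1y_1z_1$ and $x_2y_2z_2$. The reduction also uses the quota $3$, which is outside the range $q>n/2$. Our results imply that their statement is correct.

Other objectives for choosing delegations have been studied. G\"olz et al.~\cite{GKMP} minimize the largest weight of a guru and obtain logarithmic upper and lower bounds on the approximation ratio. Grossi et al.~\cite{GNP} select $k$ voters so as to maximize the smallest PageRank among the selected ones, and prove hardness by a reduction from independent set. The exact complexity of changing one player's power by editing a graph is studied by Kaczmarek, Rothe and Talmon~\cite{KRT}, for graph-restricted weighted voting games.

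We borrow several tools. The random process of Section~\ref{sec:und} is a vertex version of the tree-cutting process of Meir and Moon~\cite{MM}. Theorem~\ref{undS} creates a gap in distances in the manner of the hardness proof for $k$-center~\cite{HN}. Proposition~\ref{banzup} uses the maximum-leaf algorithm of Daligault and Thomass\'e~\cite{DT}.

\section{Preliminaries}
\subsection{Delegative simple games}
A \emph{social network} is a digraph $D=(V,A)$ on $n$ voters, where an arc $(u,v)$ allows $u$ to delegate to $v$. It is \emph{undirected} if every arc comes with its reverse. A \emph{delegation graph} $H$ is a spanning forest of in-trees of $D$. Its roots are the \emph{gurus}, and a \emph{leaf} is a voter to whom nobody delegates. The \emph{chain} $c_H(v)$ is the set of voters on the path from $v$ to her guru, both included. The \emph{depth} of $v$ is $|c_H(v)|$, and the depth of $H$ is the largest depth of a voter. The subtree of $v$ is $T_H(v)=\{u: v\in c_H(u)\}$. Turning a voter into a guru increases no depth.

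Voters have positive integer weights of total $W$, and the quota is an integer $q$ with $W/2<q\le W$. \emph{Simple majority} means $q=\lfloor W/2\rfloor+1$. A voter $v$ is \emph{active} in a coalition $C$ if $c_H(v)\subseteq C$, and $C$ \emph{wins} if its active voters weigh at least $q$. A voter $v\notin C$ is a \emph{swing} for $C$ if $C$ loses and $C\cup\{v\}$ wins. The delegative Banzhaf measure $DB_v$ is the probability that $v$ is a swing for a uniformly random subset of $V\setminus\{v\}$. The delegative Shapley-Shubik index $DS_v$ is the probability that $v$ is a swing for the set of her predecessors in a uniformly random order of $V$. We put
\[
\mu_B(H)=\min_{v\in V}DB_v\le 1,\qquad \mu_S(H)=\min_{v\in V}DS_v\le \frac1n,
\]
where the last inequality holds because the indices $DS_v$ sum to one.

\begin{center}
\fbox{\parbox{14cm}{
\emph{Problems}: \BM{} and \SM\\
\emph{Input}: A social network $D$, weights, a quota $q$ and an integer $k$.\\
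\emph{Feasible solution}: A delegation graph $H$ of $D$ with exactly $k$ gurus.\\
\emph{Objective}: Maximize $\mu_B(H)$ in \BM, and $\mu_S(H)$ in \SM.}}
\end{center}

An algorithm has \emph{ratio} $\rho$ if on every feasible instance it returns a solution of value at least $\mathrm{OPT}/\rho$. \emph{All weights are one, except in Theorem~\ref{heavy}.} Both objectives can then be evaluated in polynomial time~\cite[Theorem~4.1]{DDG}. We write $s=n-q$, and logarithms are in base two. Under simple majority $\binom{n-1}{q-1}=\binom{n-1}{s}$ is a central binomial coefficient, so it lies between $2^{n-1}/n$ and $2^{n-1}$.

\subsection{The power of a leaf}
A set $S\subseteq V$ is \emph{closed} if it contains the chain of each of its members. Its \emph{boundary} $\partial S$ consists of the voters outside $S$ who are gurus or delegate to a member of $S$. For a leaf $\ell$, let $\mathcal S(\ell)$ be the family of closed sets of size $q$ that contain $\ell$. The first claim below is known for the Banzhaf measure~\cite{ZG}.

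\begin{lemma}\label{leaf}
Both $\mu_B(H)$ and $\mu_S(H)$ are attained at leaves. For every leaf $\ell$,
\begin{equation}\label{formula}
DB_\ell=\sum_{S\in\mathcal S(\ell)}2^{1-q-|\partial S|},\qquad
DS_\ell=\frac1q\sum_{S\in\mathcal S(\ell)}\binom{q+|\partial S|}{q}^{-1}.
\end{equation}
In particular, each objective is positive if and only if $H$ has depth at most $q$.
\end{lemma}
\begin{proof}
Let $v\in c_H(\ell)\setminus\{\ell\}$, and let $\ell$ be a swing for $C$. Then $v\in C$. Put $C'=(C\setminus\{v\})\cup\{\ell\}$. The coalition $C'\cup\{v\}=C\cup\{\ell\}$ wins. A chain that avoids $v$ also avoids $\ell$, so every voter active in $C'$ is active in $C$, and $C'$ loses. The map $C\mapsto C'$ is injective and preserves sizes. Hence $DB_v\ge DB_\ell$ and $DS_v\ge DS_\ell$.

Adding a leaf to a coalition activates no other voter. So $\ell$ is a swing for $C$ exactly when the set of active voters of $C\cup\{\ell\}$ belongs to $\mathcal S(\ell)$. This set equals a given $S\in\mathcal S(\ell)$ exactly when $C$ contains $S\setminus\{\ell\}$ and avoids $\partial S$. With $b=|\partial S|$, this event has probability $2^{1-q-b}$ for a random subset and $(q-1)!\,b!/(q+b)!$ for a random order. This proves~\eqref{formula}. Finally, a closed set other than $V$ can be extended by a boundary voter, so $\mathcal S(\ell)\ne\emptyset$ exactly when $|c_H(\ell)|\le q$.
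\end{proof}

Deleting from $V$ any $s$ leaves other than $\ell$ gives a member of $\mathcal S(\ell)$. So if $H$ has at least $L$ leaves, then
\begin{equation}\label{manyleaves}
\mu_B(H)\ge 2^{1-n}\binom{L-1}{s}.
\end{equation}

\section{Power Distribution on Arbitrary Networks}\label{sec:gen}
\subsection{Avoiding powerless voters}
We start with the algorithm against which the lower bound is measured.

\begin{proposition}\label{base}
For all $q$ and $k$, there is a polynomial-time algorithm with ratio $\binom{n-1}{q-1}$ for \SM{} and ratio $2^{n-1}$ for \BM.
\end{proposition}
\begin{proof}
A set of size $q$ has at most $s$ boundary voters. By~\eqref{formula}, every $H$ of depth at most $q$ therefore satisfies
\[
\mu_B(H)\ge2^{1-n},\qquad \mu_S(H)\ge \frac1{q\binom nq}=\frac{1}{n\binom{n-1}{q-1}}.
\]
It suffices to find a feasible $H$ of depth at most $q$ when one exists, since otherwise $\mathrm{OPT}=0$.

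Call a strongly connected component of $D$ a \emph{sink} if no arc leaves it, and let $a$ be the number of sinks. Every sink must contain a guru. Conversely, if $R$ meets every sink, a shortest-path forest towards $R$ has guru set $R$ and minimizes all depths for this guru set. So the instance is feasible exactly when $a\le k\le n$.

Suppose $k>a$. Take any delegation graph with $a$ gurus. If its depth exceeds $q$, take a deepest voter and make the $q$-th voter of her chain, counting from her, a guru. The new tree has depth $q$, and fewer than $q$ voters lie outside it. The depth is now at most $q$. Add gurus until there are $k$.

Suppose $k=a$, and let $H^*$ be feasible of depth at most $q$. Each sink contains one guru and lies within her tree. Keep the guru $g$ of a largest tree, and replace every other guru by an arbitrary voter of the same sink. Every other tree has at most $n/2$ voters, and each of them can reach the new guru by a path of $D$ through voters of that tree. The shortest-path forest towards the new guru set thus has depth at most $q$. The algorithm tries all choices of $g$.
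\end{proof}

\subsection{A nearly matching lower bound}
\begin{theorem}\label{main}
The following hold even for unit weights, $k=1$, and acyclic networks of out-degree at most two.
\begin{enumerate}
\item[(i)] Let $0<\varepsilon<1$, and let $q=q(n)$ be computable in time polynomial in $n$, with $n/2<q\le n-n^\varepsilon$ for all large $n$. It is NP-hard to approximate \SM{} within $\binom{n-1}{q-1}2^{-n^\varepsilon}$, and \BM{} within $2^{n-q-n^\varepsilon}$.
\item[(ii)] Assume ETH and let $f(n)\to\infty$. Under simple majority, no polynomial-time algorithm has ratio $2^{n-f(n)\log^2n}$ for \SM, or ratio $2^{n/2-f(n)\log^2n}$ for \BM.
\end{enumerate}
\end{theorem}

We reduce from the NP-complete independent set problem~\cite{GJ}. As in Example~\ref{ex}, a long chain must recruit enough voters to win without $z$. We arrange that it can recruit only an independent set without making someone powerless.

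Let $G$ have $N$ vertices and $m\ge1$ edges, and let $t\in\{1,\dots,N\}$ be the required size of the independent set. Put $K=1+N+mt$. For any $n$ and $q>n/2$ with $s\ge2K$, build the following network.
\begin{itemize}
\item A \emph{spine} $p_1,\dots,p_{q-t}$, with arcs $(p_{i+1},p_i)$.
\item A \emph{hub} $z$, with the arc $(z,p_1)$.
\item For each vertex $u$ of $G$, a voter $u$, with arcs $(u,z)$ and $(u,p_{q-t})$.
\item For each edge $e=\{u,v\}$, voters $e_1,\dots,e_t$, with arcs $(e_1,u)$, $(e_1,v)$ and $(e_{j+1},e_j)$.
\item $s+t-K$ \emph{supporters}, each with a single arc, to $z$.
\end{itemize}
There are $(q-t)+K+(s+t-K)=n$ voters. As $q>s>t$, the spine has at least two voters. We set $k=1$, so the guru is $p_1$. For a feasible $H$, let $I(H)$ be the set of vertices of $G$ that delegate to $p_{q-t}$.

\begin{lemma}\label{gap}
If $G$ has an independent set of size $t$, then some feasible $H$ satisfies
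\[
\mu_S(H)\ge\frac1{q(q+1)},\qquad \mu_B(H)\ge2^{-q}.
\]
If $G$ has no such set, then every feasible $H$ satisfies
\[
\mu_S(H)\le\frac{n^t}{q\binom{n-K}{q}},\qquad \mu_B(H)\le n^t\,2^{K+1-n}.
\]
\end{lemma}
\begin{proof}
Let $I$ be independent of size $t$. Let the vertices of $I$ delegate to $p_{q-t}$, the other vertices to $z$, and each $e_1$ to an endpoint of $e$ outside $I$. The voters outside $T_H(z)$ are those of the spine and of $I$, so $|T_H(z)|=s$. Since $1\le q-s<q-t$, the sets
\[
S_1=V\setminus T_H(z),\qquad S_2=T_H(z)\cup\{p_1,\dots,p_{q-s}\}
\]
are closed and have size $q$, with $\partial S_1=\{z\}$ and $\partial S_2=\{p_{q-s+1}\}$. Every leaf lies in one of them, and Lemma~\ref{leaf} gives the first claim.

Now suppose that $G$ has no independent set of size $t$, and let $H$ be feasible. If some $e_1$ delegates to a vertex of $I(H)$, then $e_t$ has depth $(q-t)+1+t=q+1$, and both objectives are zero. Otherwise every edge has an endpoint outside $I(H)$. So $I(H)$ is independent and $|I(H)|<t$. Moreover, the members of $I(H)$ are leaves, and all voters outside the spine and $I(H)$ lie in $T_H(z)$.

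Choose $\ell\in I(H)$, or $\ell=p_{q-t}$ if $I(H)$ is empty. Then $\ell$ is a leaf whose chain contains the spine. Each $S\in\mathcal S(\ell)$ consists of the spine and $t$ other voters, so $|\mathcal S(\ell)|\le n^t$. As $|I(H)|<t$, the set $S$ meets $T_H(z)$ and hence contains $z$. All supporters outside $S$ are therefore in $\partial S$, which gives $|\partial S|\ge s-K$. The second claim follows from~\eqref{formula}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\Gamma=n^{t+1}(2n/s)^K$. We have $q+1\le n$ and
\[
\binom{n-K}{q}\Big/\binom nq=\prod_{i=0}^{K-1}\frac{s-i}{n-i}\ge\Big(\frac{s}{2n}\Big)^K.
\]
Hence the two cases of Lemma~\ref{gap} are separated by a factor of at least $\binom{n-1}{q-1}/\Gamma$ for $\mu_S$, and at least $2^s/\Gamma$ for $\mu_B$. An algorithm with a smaller ratio decides the independent set instance in time polynomial in $n$.

(i) Take $n=\lceil K^{2/\varepsilon}\rceil$, which is polynomial in the size of $G$. Instances with bounded $K$ can be solved directly, so we may assume that $K$ is large. Then $s\ge n^\varepsilon\ge K^2\ge2K$, and $\log\Gamma=O(K\log n)$ is less than $K^2\le n^\varepsilon$.

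(ii) Put $\sigma=N+m$. ETH and the sparsification lemma imply that, for some $\delta_0>0$, independent set cannot be solved in time $O(2^{\delta_0\sigma})$~\cite{IPZ}. Fix $0<\delta<1$ and take $n=\lceil2^{\delta\sigma}\rceil$. We have $K\le\sigma^2$, $t+1\le\sigma$ and $\log n\le\sigma$. For large $\sigma$ we also have $s\ge2K$ and $2n/s\le5$, so $\log\Gamma\le4\sigma^2$. The two separating factors are then at least $2^{n-5\sigma^2}$ and $2^{n/2-5\sigma^2}$. Since $f(n)\log^2n\ge f(n)\delta^2\sigma^2>5\sigma^2$ for large $\sigma$, either algorithm would solve independent set in time $2^{O(\delta\sigma)}$. The hidden constant does not depend on $\delta$, so a small $\delta$ contradicts ETH.
\end{proof}

Proposition~\ref{base} needs all weights to be one. A single exception removes every guarantee.

\begin{theorem}\label{heavy}
For both \SM{} and \BM, it is NP-hard to decide whether $\mathrm{OPT}>0$, and hence to achieve any finite ratio. This holds even under simple majority with $k=1$, when one voter has weight at most $n$ and all others have weight one.
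\end{theorem}
\begin{proof}
Use the network above with $q=K+1$ and no supporters, and give $z$ the weight $t+1$. The total weight is $2K+1$, so the rule is simple majority.

If $G$ has an independent set of size $t$, take $H$ as in Lemma~\ref{gap}. The closed sets $V\setminus T_H(z)$ and $T_H(z)\cup\{p_1\}$ cover $V$, and both weigh exactly $q$. Each member of such a set is a swing for the rest of it, so all voters have positive power.

Otherwise, let $H$ be feasible. If some $e_1$ delegates into $I(H)$, the voters above $e_t$ already weigh $q$, and $e_t$ is never a swing. If not, then $|I(H)|<t$, and we choose the leaf $\ell$ as in Lemma~\ref{gap}. She can be a swing only if some closed set containing the spine weighs exactly $q$. But a closed set containing the spine weighs at most $q-t+|I(H)|<q$ if it avoids $z$, and at least $q+1$ if it contains $z$. So $\ell$ has no power.

Since the weights are at most $n$, the value of a solution can still be computed in polynomial time~\cite[Theorem~4.1]{DDG}. Any finite ratio would thus separate the two cases.
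\end{proof}

For the Banzhaf measure, the exponent $n-q$ in Theorem~\ref{main} is optimal up to a constant factor.

\begin{proposition}\label{banzup}
For $k=1$, there is a polynomial-time algorithm with ratio $2^{10(n-q)}$ for \BM.
\end{proposition}
\begin{proof}
If $s=0$, all solutions have the same value. Assume $s\ge1$ and $\mathrm{OPT}>0$, and let an optimal tree have $L^*$ leaves. Partition it into $L^*$ directed paths, each starting at a leaf. The complement of a closed set meets each path in an initial segment. So there are at most $\binom{L^*+s-1}{s}$ closed sets of size $q$, and~\eqref{formula} gives
\[
\mathrm{OPT}\le2^{1-q}\big(\mathrm e(L^*+s)/s\big)^s .
\]
Daligault and Thomass\'e~\cite{DT} give a polynomial-time $92$-approximation for finding a spanning arborescence with a given root and the largest number of leaves. Reversing the arcs and trying all roots, we obtain a feasible tree with $L\ge L^*/92$ leaves. Return it if $L-1\ge s$, and otherwise return the solution of Proposition~\ref{base}. Put $\Lambda=\max\{L-1,s\}$. By~\eqref{manyleaves} and the proof of Proposition~\ref{base}, the returned value is at least $2^{1-n}(\Lambda/s)^s$. Since $L^*+s\le185\Lambda$, the ratio is at most $(370\mathrm e)^s<2^{10s}$.
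\end{proof}

\section{Power Distribution on Undirected Networks}\label{sec:und}
The networks of Section~\ref{sec:gen} force a very long chain. In a connected undirected network, $k$ gurus suffice to keep every depth at most $\lceil n/k\rceil$. We now determine how much this helps.

\subsection{Short chains guarantee Shapley-Shubik power}
Fix $H$. Remove the voters one at a time in uniformly random order, and follow the set $S$ of active voters of the remaining coalition. Removing an inactive voter does not change $S$. The next active voter $v$ to be removed is uniform in $S$, and her removal replaces $S$ by $S\setminus T_H(v)$. Reading the order backwards, a leaf $\ell$ is the swing exactly when $S$ reaches a member of $\mathcal S(\ell)$ and $\ell$ is the next active voter removed. Hence
\begin{equation}\label{hit}
q\cdot DS_\ell=\Pr[\text{the active set belongs to $\mathcal S(\ell)$ at some time}].
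\end{equation}

Let $S\ni\ell$ be closed and of size $q+x$, with $x\ge1$. Call a voter $v\in S\setminus c_H(\ell)$ \emph{small} if $|T_H(v)\cap S|\le x$, and \emph{large} otherwise. Removing a small voter keeps $\ell$ active and leaves at least $q$ active voters. The number of large voters is at most $N_x:=|\{v\in V:|T_H(v)|>x\}|$, and double counting gives
\begin{equation}\label{sum}
\sum_{x\ge1}N_x=\sum_{v\in V}(|T_H(v)|-1)=\sum_{v\in V}(|c_H(v)|-1).
\end{equation}

\begin{lemma}\label{product}
Let $\ell$ be a leaf of depth $h\le q$, and let $\theta_1,\dots,\theta_s\in[0,1]$. Suppose that, for each $x$, every closed set $S\ni\ell$ of size $q+x$ has at least $\theta_x(q+x-h)$ small voters. Then
\[
q\cdot DS_\ell\ge\prod_{i=0}^{h-1}\frac{q-i}{n-i}\cdot\prod_{x=1}^s\theta_x .
\]
\end{lemma}
\begin{proof}
Put $P_x=\prod_{y=1}^x\theta_y\frac{q+y-h}{q+y}$, which is non-increasing in $x$. We claim that from any closed $S\ni\ell$ of size $q+x$, the process reaches $\mathcal S(\ell)$ with probability at least $P_x$. This is clear for $x=0$. For $x\ge1$, the next active voter removed is small with probability at least $\theta_x(q+x-h)/(q+x)$. The new active set then contains $\ell$ and has size $q+x'$ with $0\le x'<x$. From there, by induction, the probability is at least $P_{x'}\ge P_{x-1}$. This proves the claim. Apply it to $S=V$, and use~\eqref{hit} together with
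\[
\prod_{y=1}^s\frac{q+y-h}{q+y}=\frac{(n-h)!\,q!}{(q-h)!\,n!}.\qedhere
\]
\end{proof}

Below we use the inequality $1-u\ge4^{-u}$, valid for $0\le u\le1/2$.

\begin{lemma}\label{depth}
If $H$ has depth at most $d$, where $d\le q$, then $\mu_S(H)\ge2^{-8d}/q$.
\end{lemma}
\begin{proof}
Let $\ell$ be a leaf of depth $h$, and let $S\ni\ell$ be closed and of size $q+x$. The subtree of a voter outside $c_H(\ell)$ is disjoint from $c_H(\ell)$. Call a large voter \emph{lowest} if her subtree contains no other large voter. The subtrees of the lowest voters are disjoint, and each contains at least $x$ small voters. Every large voter lies on the chain of a lowest one. So there are at most $d/x$ times as many large voters as small ones, and at least a fraction $x/(x+d)$ of $S\setminus c_H(\ell)$ is small.

For $x\le d$ take $\theta_x=x/(x+d)$. The product of these factors is at least $\binom{2d}{d}^{-1}\ge4^{-d}$. For $x>d$ we have $q+x-h\ge q$, so we may take
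\[
\theta_x=\max\{1/2,\;1-N_x/q\}\ge4^{-N_x/q}.
\]
By~\eqref{sum}, $\sum_xN_x\le dn<2dq$, so the product of these factors is at least $16^{-d}$. Finally,
\[
\prod_{i=0}^{h-1}\frac{q-i}{n-i}\ge\prod_{i=0}^{h-1}\frac{q-i}{2q-i}\ge\prod_{i=0}^{h-1}\frac{h-i}{2h-i}=\binom{2h}{h}^{-1}\ge4^{-d}.
\]
Lemmas~\ref{product} and~\ref{leaf} complete the proof.
\end{proof}

\begin{remark}\label{sixteen}
The constant $8$ cannot be replaced by a constant below $4$. Take two trees: a path of $d$ voters, and a path of $d-1$ voters whose deepest member receives $2d-2$ direct delegations. Then $n=4d-3$, and we set $q=2d-1$. For the leaf $\ell$ of the first tree, $\mathcal S(\ell)$ has a single member, the union of the two paths. Hence $q\cdot DS_\ell=\binom nq^{-1}=2^{-4d+O(\log d)}$.
\end{remark}

\begin{theorem}\label{undup}
On a connected undirected network with unit weights, for every $q$ and every $1\le k\le n$, one can find in polynomial time a feasible $H$ with $\mu_S(H)\ge2^{-8\lceil n/k\rceil}/n$. This gives the ratio $2^{8\lceil n/k\rceil}$ for \SM.
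\end{theorem}
\begin{proof}
Root a spanning tree at a center. Its depth is at most $\lfloor n/2\rfloor+1\le q$, so Lemma~\ref{depth} settles the case $k=1$. For $k\ge2$ put $d=\lceil n/k\rceil\le q$. While the tree of the original root has depth above $d$, take a deepest voter in it and make the $d$-th voter of her chain a guru. Each step splits off a tree of depth $d$, which has at least $d$ voters. So there are at most $(n-1)/d<k$ steps. Add gurus until there are $k$, and apply Lemma~\ref{depth}.
\end{proof}

\subsection{Lower bounds}
The exponent in Theorem~\ref{undup} is optimal up to a constant factor.

\begin{theorem}\label{undS}
There are constants $c,r_0>0$ with the following property. Let $r=r(k)\ge r_0$ be an integer function that is bounded by a polynomial in $k$ and computable in time polynomial in $k$, for instance a constant. It is NP-hard to approximate \SM{} within $2^{cr}$ on connected undirected networks with $n=rk$ voters, unit weights and simple majority.
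\end{theorem}
\begin{proof}
Start from an instance of vertex cover~\cite{GJ} on a connected graph with $m_0\ge1$ edges and bound $k_0$. Subdivide every edge twice, which raises the vertex cover number by $m_0$~\cite{Pol}. Then join a new vertex $z$ to any one vertex, and another new vertex to $z$ alone. This raises the vertex cover number by one. The resulting graph $G$ is connected and triangle-free, and some minimum vertex cover contains $z$. It has $m=3m_0+2$ edges, and the new bound is $k=k_0+m_0+1\ge m/3$.

Put $\lambda=\lfloor r/10^4\rfloor$. Replace every edge of $G$ by a path with $2\lambda$ edges. To the midpoint of each such path attach a path with $\lambda$ edges, whose far end we call the \emph{tip} of the edge. This gives
\[
M\le3\lambda m+1\le10\lambda k\le n/1000
\]
voters, where $n=rk$. Add $n-M$ supporters adjacent only to $z$. The number of gurus is $k$.

\emph{Suppose that $G$ has a vertex cover of size at most $k$.} Choose one containing $z$, take a shortest-path forest towards it, and add gurus until there are $k$. All depths are at most $2\lambda+1\le M$, and the supporters are leaves of depth at most two. Hence $N_x\le M$ for all $x\ge1$, and~\eqref{sum} gives $\sum_xN_x\le n+2\lambda M\le(1+\lambda/500)n$. For a leaf $\ell$ of depth $h$ we have $q-h\ge0.499n$. So Lemma~\ref{product} applies with $\theta_x=1-3N_x/n\ge4^{-3N_x/n}$, and yields
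\[
q\cdot DS_\ell\ge0.499^{2\lambda+1}\,2^{-6(1+\lambda/500)}\ge2^{-2.1\lambda-8}.
\]

\emph{Suppose that $G$ has no such cover}, and let $H$ be feasible. We claim that some tip $\ell$ has depth above $3\lambda$. If not, any two tips with the same guru are at distance less than $6\lambda$. Tips of disjoint edges are at distance at least $6\lambda$, so the edges whose tips share a guru intersect pairwise. As $G$ is triangle-free, they have a common vertex. These vertices form a cover of size at most $k$, a contradiction.

The tip $\ell$ delegates to her only neighbor, so she is a leaf. Let $X$ consist of $3\lambda$ voters of her chain, and let $Y$ be the set of supporters who delegate to $z$. The members of $Y$ are leaves, so $X\cap Y=\emptyset$. Also $|Y|\ge n-M-k\ge0.998n$.

Suppose that at some time in the removal process the active set $S$ belongs to $\mathcal S(\ell)$. As $|S|=q>n-|Y|$, the set $S$ meets $Y$ and hence contains $z$. Every remaining member of $Y$ is then active, and so is all of $X$. Therefore $X$ lies among the last $q$ members of $X\cup Y$ in the removal order. By~\eqref{hit},
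\[
q\cdot DS_\ell\le(q/|Y|)^{3\lambda}\le0.51^{3\lambda}\le2^{-2.9\lambda}.
\]
The two cases are separated by a factor $2^{0.8\lambda-8}$, which exceeds $2^{r/20000}$ for $r\ge10^6$.
\end{proof}

For the Banzhaf measure, even a linear number of gurus can leave the problem exponentially hard to approximate. The proof is given in the Appendix.

\begin{theorem}\label{undB}
There are constants $c,\delta>0$ with the following property. Let $k=k(n)$ be computable in time polynomial in $n$, with $1\le k\le\delta n$ for all large $n$. It is NP-hard to approximate \BM{} within $2^{cn}$ on connected undirected networks with unit weights and simple majority.
\end{theorem}

\section{Conclusion}
We studied how far the hardness of the maximin problem of D'Angelo, Delfaraz and Gilbert extends. For the Shapley-Shubik index with unit weights and $q\le n-n^\varepsilon$, an algorithm that only avoids powerless voters has the best possible ratio up to a factor $2^{n^\varepsilon}$, unless $\mathtt{P}=\mathtt{NP}$. In the other three settings of Table~\ref{tab}, we determined the exponent of the best ratio up to a constant factor.

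Some questions remain. For the Banzhaf measure under simple majority on arbitrary networks, the best ratio lies between $2^{n/2-o(n)}$ and $2^{n-1}$, and we do not know the constant in the exponent. For the Shapley-Shubik index, we do not know whether the ratio $2^{n-\Omega(\log^2n)}$, which Theorem~\ref{main} leaves open, can be achieved. Finally, the best constant in Lemma~\ref{depth} lies between $4$ and $8$.

\appendix
\section{Deferred proof from Section~\ref{sec:und}}
\begin{proof}[Proof of Theorem~\ref{undB}]
Write $\tau(G)$ for the vertex cover number. The inapproximability of vertex cover in bounded-degree graphs~\cite{ALMSS,PY} provides a constant $\gamma>0$ for which the following is NP-hard: given a graph $G$ with $m$ edges and no isolated vertex, and an integer $\kappa\le m$, distinguish $\tau(G)\le\kappa$ from $\tau(G)\ge\kappa+\gamma m$.

Fix $0<\eta<1/2$ with $4\eta+\mathrm{Ent}(\eta)\le\gamma/2$, where $\mathrm{Ent}$ is the binary entropy function. Then fix an integer $\beta$ with
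\[
\beta\ge20/\eta,\qquad (1-6/\beta)^3\ge2^{-\eta},\qquad \exp(-\eta^2\beta/8)\le2^{-3}.
\]
The network has a center, a voter for each vertex of $G$, and a voter for each edge. The center is adjacent to all vertex voters. Each edge voter is adjacent to her two endpoints and to $\beta$ supporters of her own, who have no other neighbor. At most $4m$ voters are not supporters, so $\beta m\le n\le(\beta+4)m$. With $\delta=\eta/(\beta+4)$ we have $k\le\eta m$.

\emph{Suppose $\tau(G)\le\kappa$.} Make the center and $k-1$ supporters gurus. Let the vertex voters delegate to the center, each edge voter to an endpoint in a fixed minimum cover, and the other supporters to their edge voters. At most $J=m+\kappa+1\le3m$ voters are not leaves. By~\eqref{manyleaves},
\[
\mu_B(H)\ge2^{1-n}\binom{n-1-J}{s}
=2^{1-n}\binom{n-1}{s}\prod_{i=0}^{J-1}\frac{q-1-i}{n-1-i}
\ge\frac1n\Big(\frac12-\frac3\beta\Big)^J
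\ge\frac{2^{-(m+\kappa)-\eta m}}{2n}.
\]

\emph{Suppose $\tau(G)\ge\kappa+\gamma m$.} Let $H$ be feasible, and let $C$ be a uniformly random subset of $V$. Every voter $v$ satisfies $DB_v\le\Pr[C\text{ wins}\mid v\in C]\le2\Pr[C\text{ wins}]$. For a set $F$ of edges, let $\mathcal E_F$ be the event that $C$ wins and that $F$ is exactly the set of edge voters who are not active in $C$.

Let $|F|\ge\eta m$. Under $\mathcal E_F$, a supporter of an edge in $F$ can be active only if she is a guru. So $C$ contains at least $q-4m-k\ge\beta m/2-5m$ supporters of edges outside $F$. The expected number of these in $C$ is at most $(1-\eta)\beta m/2$, which is smaller by at least $\eta\beta m/4$. Hoeffding's inequality gives $\Pr[\mathcal E_F]\le\exp(-\eta^2\beta m/8)\le2^{-3m}$. Together, these sets $F$ contribute at most $2^{-2m}$. This is at most $2^{-(m+\kappa)-\gamma m}$, because $\kappa+\gamma m\le\tau(G)\le m$.

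Now let $|F|<\eta m$. An edge voter who does not delegate to an endpoint either is a guru or delegates to one of her own supporters, who must then be a guru. So there are at most $k\le\eta m$ such edge voters. Let $R$ be the set of vertex voters to whom some edge voter outside $F$ delegates. It covers all but at most $2\eta m$ edges, so $|R|\ge\kappa+(\gamma-2\eta)m$. The event $\mathcal E_F$ requires $C$ to contain $R$ and all edge voters outside $F$. Hence $\Pr[\mathcal E_F]\le2^{-(m+\kappa)-(\gamma-3\eta)m}$. There are at most $2^{\mathrm{Ent}(\eta)m}$ such sets $F$.

Adding the two contributions gives
\[
\mu_B(H)\le4\cdot2^{-(m+\kappa)-(\gamma-3\eta-\mathrm{Ent}(\eta))m}.
\]
The two cases are therefore separated by a factor of at least $2^{\gamma m/2}/(8n)$. For large $n$ this exceeds $2^{cn}$, with $c=\gamma/(4\beta+16)$.
\end{proof}

\end{document}
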